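# Tight Dimension-Free Complexity of the Homogeneous Analytic Center Cutting Plane Method with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of oracle calls of the homogeneous analytic center cutting plane method when the dimension is unrestricted. Let $\nu$ be the barrier parameter, $p$ the number of cuts per call, and $L=(\nu/p)\log(5/\varepsilon)$. We prove that the method finds a solution, or a certificate of accuracy $\varepsilon$, in $O(L/\log(1+\varepsilon^2L))$ calls, and hence in $O(\varepsilon^{-2}+L)$ calls. The previous bound was $p\,e^{O(\sqrt\nu)}\varepsilon^{-2}$. For all integers $\nu,p\ge1$ and all $\varepsilon\le1/100$, the new order is attained in high dimension, on a cone that contains lines, by an oracle that repeats its cuts. We also show that a center can be recovered after $p$ central cuts in $O(\sqrt p\log 2\omega p)$ Newton steps instead of $O(p\log\omega p)$, with the same data-dependent parameter $\omega$. Finally, for cuts of any depth, we bound the total number of Newton steps after the initial center in terms of $\nu$, $p$ and $\varepsilon$ alone.

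**keywords:** cutting planes, analytic center, multiple cuts, deep cuts, worst-case complexity

## 1 Introduction

An analytic center cutting plane method (ACCPM) keeps the half-spaces returned by an oracle and places its next query at the minimizer of their logarithmic barrier. Its cost has two parts: the oracle calls, and the Newton steps that lead from one center to the next. When the oracle returns $p$ cuts at a time, both parts may depend on $p$.

We study these costs for the homogeneous method of Nesterov and Vial [11], which works in a cone with a $\nu$-normal barrier and adds a quadratic term to that barrier. Nesterov, Péton and Vial [10] treated approximate centers, and Péton and Vial [13] treated multiple central cuts. The convergence theorem of [13] guarantees accuracy $\varepsilon$ after $p\,e^{O(\sqrt\nu)}\varepsilon^{-2}$ calls. We know of no better a priori bound for this method. We show that its worst case, over all dimensions and for small $\varepsilon$, has the order of

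$$N=\frac{L}{\log(1+\varepsilon^2L)}\le\frac1{\varepsilon^2}+\frac L2,\qquad L=\frac\nu p\log\frac5\varepsilon. \tag{1.1}$$

The query points are those of [13]. The exponential factor becomes an additive term that is at most linear in $\nu$, and the bound now decreases with $p$. If the cuts of each call form pairwise right or obtuse Euclidean angles, the single-cut bound is divided by $p$.

The order $\varepsilon^{-2}$ cannot be improved in high dimension [6]. Other methods attain it, among them a scheme of Nesterov based on the analytic barrier [7], and Obozov and Gasnikov [12] give a different cutting plane method with an optimal dimension-dependent bound. Our results concern the homogeneous method itself. It has the order $\varepsilon^{-2}$ exactly when $L=O(\varepsilon^{-2})$, and a uniform weight on the cuts always enforces this condition.

For the standard ACCPM, multiple cuts were analyzed by Ye [14], and Goffin and Vial [4] recover the center in $O(p\log(p+1))$ Newton steps. Mitchell and Ramaswamy [5] obtain the same order after modifying the cuts. For the homogeneous method, [13] gives $O(p\log\omega p)$ steps, where $\omega$ depends on the data, and $O(p\log p)$ steps in two special cases. Path following is mentioned there for finding a restoration direction, but the bound for the subsequent centering remains $O(p\log p)$. We replace the leading factor $p$ by $\sqrt p$ in all three bounds. Our procedure also accepts deep cuts, which were studied for the standard method in [3] and left open in [13].

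The convergence proof follows the plan of [7, 11], which compares a lower and an upper bound on the minimum of the potential. Those bounds lose a factor $\sqrt p$ in [13], and the growth of the barrier is estimated one iteration at a time. We use strong convexity to avoid the first loss, and we estimate the barrier once, through the multipliers of the cuts. For recentering, we shift the new cuts away from the query point, a device familiar from [1], and follow a path along which the shift vanishes. The count of the steps adapts a Cauchy–Schwarz argument of Dvurechensky and Nesterov [2].

## 2 The Homogeneous Scheme and Its Worst Case

### 2.1 The problem and the oracle

As in [11, 13], we want to

$$\text{find } x\in K\cap X^*,\quad x\ne0, \tag{2.1}$$

where $K$ and $X^*$ are closed convex cones in $\mathbb R^n$ and $\operatorname{int}K\ne\emptyset$. The cone $K$ may contain lines. The norm $\|\cdot\|$ is Euclidean. Appendix A collects the facts on self-concordance that we use.

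**Assumption 2.1** *A $\nu$-normal barrier $F$ for $K$ is given, with $\nu\ge1$.*

**Assumption 2.2** *At $x\in\operatorname{int}K$, the oracle either confirms that $x\in X^*$ or returns $p$ unit vectors $b_1,\dots,b_p$, not necessarily distinct, such that*

$$\langle b_j,x\rangle\le0\le\langle b_j,x^*\rangle\qquad\text{for all }x^*\in X^*.$$

A cut is *central* if $\langle b_j,x\rangle=0$ and *deep* otherwise. The homogeneous oracles of [13] return central cuts, with $a_j=-b_j$, and are constant along rays.

**Definition 2.1** *An $\varepsilon$-certificate is a convex combination $b$ of returned cuts such that $\langle b,x\rangle\le\varepsilon\|x\|$ for all $x\in K$.*

This is the accuracy measure of [11, 13]. A certificate proves, for instance, that $X^*$ contains no ball of radius larger than $\varepsilon$ centered at a unit vector of $K$.

### 2.2 The scheme and its multipliers

Let $b_{i1},\dots,b_{ip}$ be the cuts returned at the query point $x_i$, and set

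$$F_k(x)=\frac12\|x\|^2+F(x)-\sum_{i=0}^{k-1}\sum_{j=1}^p\log\langle b_{ij},x\rangle,\qquad F_k^*=\min F_k .$$

Fix $0\le\eta\le\frac13$. An *$\eta$-center* of a function is a point where its Newton decrement is at most $\eta$.

**Basic step** ($k=0,1,\dots$) **(2.2)**

1. Compute an $\eta$-center $x_k$ of $F_k$.
2. Call the oracle at $x_k$, and stop if it confirms that $x_k\in X^*$.
3. Form $F_{k+1}$ with the $p$ new cuts.

The new cuts may leave $\operatorname{dom}F_{k+1}$ empty. The procedure of Section 3 then returns a certificate.

Our certificates use the usual Newton estimate of dual variables in interior point methods. Consider, more generally,

$$G(x)=\frac12\|x\|^2+F(x)-\sum_{i=1}^m\log(\langle b_i,x\rangle+c_i),\qquad\|b_i\|=1,\quad c_i\ge0. \tag{2.3}$$

At an $\eta$-center $x$ of $G$, let $d=-G''(x)^{-1}G'(x)$ and $\sigma_i=\langle b_i,x\rangle+c_i$. The *Newton multipliers* are

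$$\lambda_i=\frac1{\sigma_i}\Big(1-\frac{\langle b_i,d\rangle}{\sigma_i}\Big). \tag{2.4}$$

They are positive by Lemma B.1. For $G=F_k$ and $x=x_k$, denote them by $\lambda_{ijk}$ and their sum by $S_k$, and put

$$\mu_k(x)=\frac1{S_k}\sum_{i=0}^{k-1}\sum_{j=1}^p\lambda_{ijk}\langle b_{ij},x\rangle,\qquad \delta_k=\min\Big\{1,\frac{\sqrt{\nu+kp}}{S_k}\Big\}.$$

With exact centers and central cuts, $\mu_k$ is the function of the same name in [13].

### 2.3 Convergence of the scheme

Let $\gamma\in(0,1]$ satisfy $\|\frac1p\sum_jb_{ij}\|\le\gamma$ for every call $i$. The choice $\gamma=1$ is always valid. The next theorem is proved in Appendix B.

**Theorem 2.1** *Suppose that Scheme (2.2) has generated $x_k$, $k\ge1$. Then $\mu_k(x)\le\delta_k\|x\|$ for all $x\in K$, and*

$$\delta_k\le5\Big(\frac{\gamma}{\sqrt k}\Big)^{\frac{kp}{\nu+kp}}. \tag{2.5}$$

*Moreover, $\delta_k\le\big(e^{2\eta/\sqrt p}+o(1)\big)\gamma/\sqrt k$ as $k\to\infty$ with $\nu,p,\gamma$ fixed.*

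From now on $0<\varepsilon<1$, and $L$ and $N$ are given by (1.1).

**Corollary 2.1** *We have $\delta_k\le\varepsilon$ whenever*

$$k\ge\frac{50L}{\log(1+\varepsilon^2L/\gamma^2)}, \tag{2.6}$$

*and in particular whenever $k\ge50N$.*

**Proof:** Let $q=25\gamma^2/\varepsilon^2$ and $z=2L/q$. By concavity, $\log(1+z)\ge\frac2{25}\log(1+\varepsilon^2L/\gamma^2)$, so $k\ge4L/\log(1+z)$. Since $\log(1+z)\le z/\sqrt{1+z}$, we get $k/q\ge\sqrt{1+z}$. Hence $k\log(k/q)\ge2L$. This says exactly that the right-hand side of (2.5) is at most $\varepsilon$. □

If $\langle b_{ij},b_{ij'}\rangle\le0$ for all $i$ and $j\ne j'$, we may take $\gamma=p^{-1/2}$. The right-hand side of (2.6) is then the single-cut bound divided by $p$.

**Remark 2.1** Let $\mu_k^0$ be the average with the uncorrected weights $1/\langle b_{ij},x_k\rangle$ of [13]. By Lemma B.1, each Newton multiplier is between $1-\eta$ and $1+\eta$ times the corresponding weight. Therefore $\mu_k^0(x)\le2\delta_k\|x\|$ if $x\in K$ satisfies all the cuts, and $\mu_k^0(x)\le(\frac43\delta_k+\eta)\|x\|$ for all $x\in K$. Thus the new rate applies to both statements of Theorem 2.1 of [13].

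**Remark 2.2** The analysis of variational inequalities in [10] requires very accurate centers. With Newton multipliers there is no additive term $\eta$, and $\eta=\frac13$ suffices. To see this we use the reduction of [11], with $p=1$.

Let $Q$ be a convex body in the unit ball, $K$ the cone generated by $Q\times\{1\}$, and $g$ a monotone operator on $Q$ with $\|g\|\le1$. At a query on the ray through $(y_i,1)$, either $g(y_i)=0$ and $y_i$ is a solution, or we return the normalization of $\hat b_i=(-g(y_i),\langle g(y_i),y_i\rangle)$. Let $\bar y$ be the average of the $y_i$ with weights proportional to $\lambda_{i1k}/\|\hat b_i\|$. Monotonicity gives $\langle g(y),y_i-y\rangle\le\langle\hat b_i,(y,1)\rangle$. Since $\|\hat b_i\|$ and $\|(y,1)\|$ are at most $\sqrt2$, we obtain $\langle g(y),\bar y-y\rangle\le2\delta_k$ for all $y\in Q$.

### 2.4 A matching lower bound

The order $N$ cannot be lowered by choosing other approximate centers or other weights in the certificate. The proof is in Appendix C.

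**Theorem 2.2** *Let $\nu,p$ be positive integers, $\varepsilon\le1/100$, $k_0=\lceil N/144\rceil$ and $n\ge\nu+k_0+2$. Let*

$$K=\mathbb R_+^\nu\times\mathbb R^{n-\nu},\qquad F(x)=-\sum_{j=1}^\nu\log x^{(j)}.$$

*For every deterministic rule that selects the $\eta$-centers in (2.2), there are a closed convex cone $X^*\subset K$ with nonempty interior, a unit vector $x^*\in X^*$, and a homogeneous oracle with the following property. Each of the first $k_0$ calls returns $p$ copies of a central cut $b$ with $\langle b,x^*\rangle>\varepsilon$. Hence these calls yield neither a solution nor an $\varepsilon$-certificate.*

## 3 The re-entering path

We turn to the passage from $x_k$ to $x_{k+1}$. Subsection 3.1 describes the procedure, Subsection 3.2 counts its steps for cuts of any depth, and Subsection 3.3 specializes the count to central cuts.

Throughout this section, $f=F_k$, $\bar x=x_k$, $b_j=b_{kj}$ and $M=\nu+(k+1)p$. We write $|\cdot|$ for the norm defined by $f''(\bar x)$ and $|\cdot|_*$ for its dual. Since $f''\succeq I$, we have $|b_j|_*\le1$.

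### 3.1 Recovering feasibility: shifted cuts

We shift cut $j$ by $th_j$, where $t$ is a new variable. The *standard choice* is $h_j=|b_j|_*$. It satisfies

$$0<h_j\le1,\qquad\Big|\sum_{j=1}^p b_j/h_j\Big|_*\le p. \tag{3.1}$$

If all new cuts are central, any $h$ satisfying (3.1) is allowed. For $z=(x,t)$ and $\tau>0$, define

$$\Phi_\tau(z)=f(x)-\sum_{j=1}^p\log(\langle b_j,x\rangle+th_j)+\tau t,\qquad\varphi(\tau)=\inf\Phi_\tau .$$

The function $\Phi_\tau$ is self-concordant. Its Hessian is positive definite and independent of $\tau$, and we denote the associated local norms by $\|\cdot\|_z$ and $\|\cdot\|_z^*$. Note that $\Phi_\tau(x,0)=F_{k+1}(x)$. Let $e_t=(0,1)$ and

$$q_j=-\frac{\langle b_j,\bar x\rangle}{h_j}\ge0,\qquad\bar t=60p+\max_jq_j,\qquad\tau_0=\sum_{j=1}^p\frac1{\bar t-q_j}\in\Big[\frac1{60p},\frac1{60}\Big].$$

**Re-entering scheme (3.2)**

0. Set $z=(\bar x,\bar t)$ and $\tau=\tau_0$.
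1. If $\|\Phi_\tau'(z)\|_z^*\le\frac19$, do the following.
   - a) Compute the Newton multipliers of $\Phi_\tau(\cdot,t)$ at $x$, for old and new cuts, and their sum $S$. If $S\ge\sqrt M/\varepsilon$, return them and stop.
   - b) Increase $\tau$ by $5/(36\|e_t\|_z^*)$.
2. Compute $z^+=(x^+,t^+)=z-\Phi_\tau''(z)^{-1}\Phi_\tau'(z)$.
3. If $t^+\le0$, return the point $\tilde x$ with $(\tilde x,0)\in[z,z^+]$ and stop. Otherwise set $z=z^+$ and go to 1.

A pass through the loop solves a bounded number of linear systems, and we count it as one Newton step. Every pass starts with $t>0$, so $\Phi_\tau(\cdot,t)$ has the form (2.3) up to a constant. Restricting a function to an affine subspace does not increase its decrement, so Step 1a is well defined.

**Lemma 3.1** *The scheme is well defined, and all passes but at most four execute Step 1b. A stop in Step 1a gives an $\varepsilon$-certificate. A stop in Step 3 gives $F_{k+1}(\tilde x)\le F_{k+1}^*+\frac1{10}$.*

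**Proof:** The initial gradient is $(g,0)$, where $g=f'(\bar x)-\sum_jb_j/(h_j(\bar t-q_j))$. We have $|g|_*\le\frac13+\frac1{60}=0.35$. This follows from the triangle inequality for the standard choice, and from (3.1) for central cuts. The Hessian dominates $\operatorname{diag}(f''(\bar x),0)$, so the initial decrement is at most $0.35$.

By (A.4), at most three Newton steps bring the decrement down to $\frac19$. From then on, Step 1b raises it to at most $\frac19+\frac5{36}=\frac14$, and Step 2 brings it back to at most $\frac19$. The claim on Step 1a is Lemma B.1(iii).

At a stop in Step 3, both $z$ and $z^+$ have decrement at most $0.35$ for the current $\tau$. By convexity and (A.3),

$$F_{k+1}(\tilde x)=\Phi_\tau(\tilde x,0)\le\varphi(\tau)+\psi_*(0.35)\le F_{k+1}^*+\tfrac1{10}.\qquad\square$$

### 3.2 Number of steps along the path

Call a pass *regular* if it executes Step 1b. The regular passes are consecutive. Let $z_l$, with last coordinate $t_l>0$, and $\tau_l$ be the values at their start, for $l=0,1,\dots$

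**Lemma 3.2** *For regular passes, $\tau_l$ increases, $t_l$ decreases, and*

$$(\tau_{l+1}-\tau_l)(t_l-t_{l+1})\ge5/36^2, \tag{3.3}$$

$$\tau_l\le\tfrac54\sqrt M/\varepsilon,\qquad\tau_lt_l\le\tfrac54M, \tag{3.4}$$

$$(\tau_l-\tau')\,t_l\le\varphi(\tau_l)-\varphi(\tau')+1\qquad(0<\tau'\le\tau_l). \tag{3.5}$$

**Proof:** Let $\zeta=\|e_t\|_{z_l}^*$. Then $\tau_{l+1}-\tau_l=5/(36\zeta)$ and

$$t_{l+1}-t_l=-\Big\langle e_t,\ \Phi''_{\tau_l}(z_l)^{-1}\Big(\Phi_{\tau_l}'(z_l)+\frac{5e_t}{36\zeta}\Big)\Big\rangle\le\frac\zeta9-\frac{5\zeta}{36}=-\frac\zeta{36}.$$

This proves (3.3).

Let $\sigma_j$ and $\lambda_j$ be the slacks and multipliers of the new cuts at $z_l$. The last coordinate of the gradient satisfies

$$\tau_l-\sum_j\frac{h_j}{\sigma_j}\le\frac19\|e_t\|_{z_l}\le\frac19\sum_j\frac{h_j}{\sigma_j}.$$

Lemma B.1(i) gives $1/\sigma_j\le\frac98\lambda_j$, so $\tau_l\le\frac54\sum_j\lambda_jh_j$. The first part of (3.4) follows from $h_j\le1$ and $S<\sqrt M/\varepsilon$. The second follows from Lemma B.1(ii), with $c_j=t_lh_j$.

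Finally, $\varphi(\tau')\le\Phi_{\tau_l}(z_l)-(\tau_l-\tau')t_l$, and $\Phi_{\tau_l}(z_l)\le\varphi(\tau_l)+1$ by (A.3). □

Put $\bar f=f(\bar x)-\sum_j\log h_j$, so that $\bar f\ge F_k^*$.

**Lemma 3.3** $\ \varphi(\tau_0/2)\ge\bar f-p\log(120p^2)$.

**Proof:** Let $\tau=\tau_0/2$, let $(x,t)\in\operatorname{dom}\Phi_\tau$, and put $r=|x-\bar x|$. By (3.1) and $\langle b_j,\bar x\rangle\le0$, the mean of the positive numbers $\langle b_j,x\rangle/h_j+t$ is at most $r+t$. Concavity of the logarithm and (A.1) give

$$\begin{aligned}\Phi_\tau(x,t)&\ge\bar f+\big[\psi(r)-(\tfrac13+\tau)r\big]+\big[\tau(r+t)-p\log(r+t)\big]\\&\ge\bar f-\psi_*(\tfrac13+\tau)+p-p\log(p/\tau).\end{aligned}$$

Here $\psi_*(\frac13+\tau)<1\le p$ and $p/\tau\le120p^2$. □

**Lemma 3.4** *Suppose that $J\ge1$ and $\Delta\ge0$ satisfy*

$$1+\log_2(\tau_l/\tau_0)\le J,\qquad\varphi(\tau_l)-\varphi(\tau_0/2)\le\Delta$$

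*for every regular pass. Then Scheme (3.2) stops after $O(J+\sqrt{J\Delta})$ passes.*

**Proof:** Split the regular passes into phases. Phase $0$ starts at $l_0=0$, and phase $i+1$ starts at the first index $l_{i+1}$ with $\tau_{l_{i+1}}\ge2\tau_{l_i}$. There are at most $J$ phases.

Within phase $i$, the value $\tau$ grows by less than $\tau_{l_i}$ and $t$ falls by less than $t_{l_i}$. If the phase contains $n_i+1$ passes, then (3.3) and the Cauchy–Schwarz inequality give

$$\frac{\sqrt5}{36}\,n_i\le\sum_{l=l_i}^{l_i+n_i-1}\sqrt{(\tau_{l+1}-\tau_l)(t_l-t_{l+1})}\le\sqrt{\tau_{l_i}t_{l_i}}.$$

In particular, every phase is finite.

Apply (3.5) at $l=l_i$, with $\tau'=\tau_{l_{i-1}}$ if $i\ge1$ and $\tau'=\tau_0/2$ if $i=0$. In both cases $\tau'\le\tau_{l_i}/2$. The right-hand sides telescope, so $\sum_i\tau_{l_i}t_{l_i}\le2(\Delta+J)$. A second use of the Cauchy–Schwarz inequality yields

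$$\sum_i(n_i+1)\le J+\frac{36}{\sqrt5}\sqrt{2J(\Delta+J)}.\qquad\square$$

### 3.3 Complexity for central cuts

Define the margin of the new cuts in Dikin's ellipsoid by

$$\rho=\max_{|d|\le1}\ \min_j\frac{\langle b_j,d\rangle}{h_j}.$$

By (3.1), $0\le\rho\le1$. We set $1/\rho=\infty$ when $\rho=0$.

**Theorem 3.1** *If the new cuts are central, the number of Newton steps of Scheme (3.2) is*

$$O\Big(\sqrt p\,\log\Big(2p\min\Big\{\frac1\rho,\frac{\sqrt M}\varepsilon\Big\}\Big)\Big).$$

**Proof:** Denote the logarithm by $\Lambda$. If $\rho>0$, let $d$ attain the maximum that defines it. By (A.2),

$$\varphi(\tau)\le\Phi_\tau(\bar x+d/2,\,-\rho/4)\le\bar f+1+p\log(4/\rho)-\tau\rho/4.$$

By (3.5), $\varphi(\tau_l)\ge\varphi(\tau_0/2)-1$. With Lemma 3.3 this gives

$$\tau_l\le\frac4\rho\Big(2+p\log\frac{480p^2}\rho\Big).$$

Together with (3.4), which also holds when $\rho=0$, this shows that $\log\tau_l\le O(\Lambda)$. Since $\tau_0\ge1/(60p)$, we can take $J=O(\Lambda)$.

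Next, $\varphi(\tau)\le\Phi_\tau(\bar x,p/\tau)=\bar f+p+p\log(\tau/p)$. By Lemma 3.3 we can take $\Delta=O(p\Lambda)$. Lemma 3.4 completes the proof. □

To compare with [13], let $V_{ij}=\langle f''(\bar x)^{-1}b_i,b_j\rangle$. The minimax theorem gives

$$\rho^2=\min\{\langle V\beta,\beta\rangle:\ \beta\ge0,\ \langle h,\beta\rangle=1\}. \tag{3.6}$$

Below, $\beta$ is any feasible point of (3.6).

**General case.** The parameter of [13, (3.4)–(3.5)] is a ratio $\omega=\omega_u/\omega_l$ of positive numbers which, for some $\hat\beta>0$, satisfy

$$\omega_u\ge\max_j\hat\beta_j^2V_{jj},\qquad\langle Vy,y\rangle\ge\omega_l\sum_j(y_j/\hat\beta_j)^2\quad\text{for all }y\ge0.$$

For the standard choice, $h_j^2=V_{jj}$, and so $\langle V\beta,\beta\rangle\ge\omega^{-1}\sum_jh_j^2\beta_j^2\ge1/(\omega p)$.

**Special case #1: acute angles.** Suppose that $V$ has nonnegative entries. The standard choice gives $\langle V\beta,\beta\rangle\ge\sum_jh_j^2\beta_j^2\ge1/p$. Linear independence of the cuts is not needed.

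**Special case #2: obtuse angles.** Suppose, as in [13], that $V$ is invertible with nonpositive off-diagonal entries. Let $W=V^{-1}$ and choose $h_j=W_{jj}^{-1/2}\le V_{jj}^{1/2}\le1$. Since $W_{ij}\le\sqrt{W_{ii}W_{jj}}$,

$$\Big|\sum_jb_j/h_j\Big|_*^2=\sum_{i,j}V_{ij}\sqrt{W_{ii}W_{jj}}\le\sum_{i,j}V_{ij}W_{ij}=p,$$

so (3.1) holds. Moreover, $1=\langle h,\beta\rangle^2\le\langle Wh,h\rangle\langle V\beta,\beta\rangle\le p^2\langle V\beta,\beta\rangle$.

These three estimates of $\rho$ give the following result.

**Corollary 3.1** *For central cuts, Scheme (3.2) takes $O(\sqrt p\log2\omega p)$ Newton steps with the standard choice of $h$. It takes $O(\sqrt p\log2p)$ steps in the two special cases, with $h$ chosen as above.*

**Remark 3.1** In the first construction of Appendix C, which belongs to the acute case, $\|x_{k+1}-x_k\|\ge\frac23\sqrt p$. A step within a unit Dikin ellipsoid of $F_k$, $F_{k+1}$ or $\Phi_\tau$ moves $x$ by at most $1$ in the Euclidean norm. The factor $\sqrt p$ is therefore necessary for every procedure made of such steps, including damped Newton steps.

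## 4 Computation of the centers over a whole run

In this section $\eta\in(0,\frac13]$ is a fixed constant and $x_0$ is given. From the point $\tilde x$ of Lemma 3.1, we take damped Newton steps on $F_{k+1}$ while the decrement exceeds $\frac14$. There are at most three of them, because each gains at least $\psi(\frac14)>\frac1{40}$. By (A.4), a further $O(1+\log\log\frac1\eta)$ full steps produce $x_{k+1}$. Hence Theorem 3.1 and Corollary 3.1 bound the entire recentering.

The *complete algorithm* is Scheme (2.2) with this recentering and the standard choice of $h$. It stops when the oracle confirms a solution, when $\delta_k\le\varepsilon$, or when Step 1a returns a certificate.

**Theorem 4.1** *For cuts of any depth, the complete algorithm returns a solution of (2.1) or an $\varepsilon$-certificate after $k\le\lceil50N\rceil$ oracle calls. The total number of Newton steps after $x_0$ is*

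$$O\Big(\sqrt{k(\nu+kp)}\ \log\frac{\nu+kp}\varepsilon\Big).$$

**Proof:** The bound on $k$ is Corollary 2.1. Now let $M=\nu+kp$ and $\Lambda=\log(M/\varepsilon)$. By (3.4), a common value $J=O(\Lambda)$ is valid for all executions of (3.2).

At a regular pass, $S\le\sqrt M/\varepsilon$. Lemma B.1(iv) and the second part of (3.4) therefore give

$$\varphi(\tau_l)\le\min_x\Phi_{\tau_l}(x,t_l)\le U,$$

with a common bound $U=F_0^*+O(M\Lambda)$.

Executions without a regular pass cost $O(1)$ steps each. If there are others, let $i^*$ be the index of the last call followed by a regular pass. For $i<i^*$, the function $\varphi$ of call $i$ is at most $F_{i+1}^*$. By Lemma 3.3, we may use in Lemma 3.4 the values

$$\Delta_i=F_{i+1}^*-F_i^*+p\log(120p^2)\quad(i<i^*),\qquad\Delta_{i^*}=U+1-F_{i^*}^*+p\log(120p^2).$$

They are nonnegative: $\varphi(\tau_0/2)\le F_{i+1}^*$ for $i<i^*$, and $\varphi(\tau_0/2)\le U+1$ for $i=i^*$ by (3.5). Their sum telescopes to $O(M\Lambda)$. The total number of steps is thus

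$$O\Big(k\Lambda+\sum_i\sqrt{\Lambda\Delta_i}\Big)=O\big(k\Lambda+\sqrt{k\Lambda\cdot M\Lambda}\big)=O\big(\sqrt{kM}\,\Lambda\big).\qquad\square$$

Theorem 2.2 shows that the dependence of $k$ on $\nu$ is real for unit weights. It disappears if the cuts are weighted.

**Corollary 4.1** *Enter each cut $\lceil\varepsilon^2L\rceil$ times, that is, multiply its logarithmic term by this integer. The complete algorithm then makes at most $\lceil73\varepsilon^{-2}\rceil$ oracle calls, whatever $\nu$ and $p$. The number of Newton steps after $x_0$ is*

$$O\Big(\Big(\frac{\sqrt p}{\varepsilon^2}+\frac{\sqrt{\nu\log(5/\varepsilon)}}\varepsilon\Big)\log\frac{2\nu p}\varepsilon\Big).$$

**Proof:** Apply Theorem 4.1 with $p'=p\lceil\varepsilon^2L\rceil\le p+\varepsilon^2\nu\log(5/\varepsilon)$ in place of $p$. The new value of $L$ is at most $\varepsilon^{-2}$. Since $\log(1+z)\ge z\log2$ on $[0,1]$, the new value of $N$ is at most $\varepsilon^{-2}/\log2$. □

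## 5 Conclusion

For integer $\nu$ and $\varepsilon\le1/100$, the worst-case number of oracle calls of the homogeneous method, over all dimensions, lies between $N/144$ and $\lceil50N\rceil$. Multiple cuts do not worsen this bound, and cuts at right or obtuse Euclidean angles divide the single-cut bound by $p$. After $p$ central cuts, recentering costs $\sqrt p$ Newton steps up to a logarithm. For deep cuts the same order holds on average once $kp\ge\nu$.

The lower bound uses high dimension, a cone that contains lines, and repeated cuts, so better bounds may hold for restricted classes of problems. We also do not know whether the logarithmic factor in the recentering bound is needed, or whether long steps can improve on $\sqrt p$.

## A Facts on Self-Concordant Functions

The following results are standard; see [9, Chapter 2] and [8, Chapter 4]. Put

$$\psi(r)=r-\log(1+r),\qquad\psi_*(\theta)=-\theta-\log(1-\theta).$$

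For $r\ge0$ and $0\le\theta<1$, we have $\psi(r)-\theta r\ge-\psi_*(\theta)$ and $\psi_*(\theta)\le\theta^2/(2(1-\theta))$.

**Self-concordant functions.** Let $f$ be a closed standard self-concordant function, $x\in\operatorname{dom}f$, and $r=\|y-x\|_{f''(x)}$, where $\|u\|_H=\langle Hu,u\rangle^{1/2}$. The Hessian may be singular. Then

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle+\psi(r)\qquad\text{if }y\in\operatorname{dom}f, \tag{A.1}$$

$$y\in\operatorname{dom}f\quad\text{and}\quad f(y)\le f(x)+\langle f'(x),y-x\rangle+\psi_*(r)\qquad\text{if }r<1. \tag{A.2}$$

If $f''$ is positive definite, let $d=-f''(x)^{-1}f'(x)$. The Newton decrement is $\theta(x)=\|d\|_{f''(x)}$. The damped step $d/(1+\theta(x))$ decreases $f$ by at least $\psi(\theta(x))$. If $\theta(x)<1$, then $f$ has a minimizer and

$$f(x)-\min f\le\psi_*(\theta(x)), \tag{A.3}$$

$$\theta(x+d)\le\Big(\frac{\theta(x)}{1-\theta(x)}\Big)^2. \tag{A.4}$$

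**Normal barriers.** A $\nu$-normal barrier for $K$ is a closed standard self-concordant function $F$ with domain $\operatorname{int}K$ such that $F(\alpha x)=F(x)-\nu\log\alpha$ for $\alpha>0$. For $x\in\operatorname{int}K$ and $z\in K$,

$$F''(x)x=-F'(x),\qquad\langle F'(x),x\rangle=-\nu, \tag{A.5}$$

$$\|z\|_{F''(x)}\le\langle-F'(x),z\rangle,\qquad F(x+z)\le F(x). \tag{A.6}$$

For $x,y\in\operatorname{int}K$ and every $\alpha>0$, convexity gives $F(y)-\nu\log\alpha\ge F(x)+\alpha\langle F'(x),y\rangle+\nu$. This forces $\langle F'(x),y\rangle<0$, and the best $\alpha$ yields

$$F(x)\le F(y)+\nu\log\frac{\langle-F'(x),y\rangle}\nu. \tag{A.7}$$

## B Proof of the Convergence Theorem

**Lemma B.1** *Let $x$ be an $\eta$-center of the function $G$ in (2.3), with $\eta\le\frac13$, and let $d,\sigma_i,\lambda_i$ be as in (2.4). Put $S=\sum_i\lambda_i$, $M=\nu+m$ and $s=-F'(x)-F''(x)d$.*

*i) We have $\|d\|\le\eta$, $\|d\|_{F''(x)}\le\eta$, $|\lambda_i\sigma_i-1|\le\eta$, and*

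$$x+d=s+\sum_i\lambda_ib_i,\qquad\langle s,z\rangle\ge\tfrac23\langle-F'(x),z\rangle\ge0\quad(z\in K). \tag{B.1}$$

*ii)* $\|x+d\|^2+\sum_i\lambda_ic_i\le M$.

*iii)* $\sum_i\lambda_i\langle b_i,z\rangle\le\sqrt M\,\|z\|$ *for all $z\in K$.*

*iv) If $m\ge1$, then*

$$\min G\le F_0^*+\frac m2+\nu\log\frac{9(\sqrt M+S)}{4\sqrt\nu}+m\log\frac Sm+\frac\eta2.$$

**Proof:** i) Let $\xi_i=\langle b_i,d\rangle/\sigma_i$. The centering condition reads

$$\|d\|^2+\|d\|_{F''(x)}^2+\sum_i\xi_i^2\le\eta^2,$$

which gives the three bounds. The identity in (B.1) is the Newton equation $G'(x)+G''(x)d=0$. The inequality follows from $\langle F''(x)d,z\rangle\le\frac13\|z\|_{F''(x)}$ and (A.6).

ii) By (A.5), $\langle s,x+d\rangle=\nu-\|d\|_{F''(x)}^2$. Also,

$$\lambda_i\big(\langle b_i,x+d\rangle+c_i\big)=1-\xi_i^2. \tag{B.2}$$

The claim follows by taking the inner product of the identity in (B.1) with $x+d$.

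iii) By (B.1), the sum is at most $\langle x+d,z\rangle$. Now use ii).

iv) We estimate the three terms of $G(x+d)$. The quadratic term is at most $M/2$ by ii).

For the barrier, (A.2) and closedness of $K$ give $x+3d\in K$. Since $x+d=\frac23x+\frac13(x+3d)$, (A.6) yields $F(x+d)\le F(x)+\nu\log\frac32$. The minimizer $y$ of $F_0$ satisfies $y=-F'(y)$. Thus $\|y\|^2=\nu$ and $F(y)=F_0^*-\nu/2$. By (B.1) and ii),

$$\langle-F'(x),y\rangle\le\tfrac32\|s\|\sqrt\nu\le\tfrac32(\sqrt M+S)\sqrt\nu.$$

Inequality (A.7) now gives

$$F(x+d)\le F_0^*-\frac\nu2+\nu\log\frac{9(\sqrt M+S)}{4\sqrt\nu}.$$

By (B.2), the cuts contribute

$$\sum_i\log\lambda_i-\sum_i\log(1-\xi_i^2)\le m\log\frac Sm+\frac98\eta^2\le m\log\frac Sm+\frac\eta2.$$

Adding the three estimates proves iv). □

**Lemma B.2** *For every $x\in\operatorname{dom}F_{k+1}$,*

$$F_{k+1}(x)\ge F_k^*+\frac p2-\frac p2\log(p\gamma^2)-\frac32\eta\sqrt p.$$

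**Proof:** Let $r=\|x-x_k\|$ and $q=\|x-x_k\|_{F_k''(x_k)-I}$. Then $\langle F_k'(x_k),x-x_k\rangle\ge-\eta(r+q)$. Apply (A.1) to $F_k-\frac12\|\cdot\|^2$ and expand the quadratic term exactly. Since $\psi_*(\eta)\le\eta/4$,

$$F_k(x)\ge F_k(x_k)-\eta(r+q)+\frac{r^2}2+\psi(q)\ge F_k^*-\eta r+\frac{r^2}2-\frac\eta4.$$

Because $\langle b_{kj},x_k\rangle\le0$, the mean of the new slacks $\langle b_{kj},x\rangle$ is at most $\gamma r$. The sum of their logarithms is therefore at most $p\log(\gamma r)$.

Let $\theta=\eta/\sqrt p$, so that $\eta r\le\theta(r^2+p)/2$. We obtain

$$F_{k+1}(x)-F_k^*\ge\frac{1-\theta}2r^2-p\log(\gamma r)-\frac{\theta p}2-\frac\eta4\ge\frac p2-\frac p2\log\frac{p\gamma^2}{1-\theta}-\frac{\theta p}2-\frac\eta4,$$

where the last step minimizes over $r$. It remains to use $-\log(1-\theta)\le\frac32\theta$ and $\eta\le\theta p=\eta\sqrt p$. □

**Proof of Theorem 2.1:** The inequality $\mu_k(x)\le\delta_k\|x\|$ follows from Lemma B.1(iii) and the trivial bound $\mu_k(x)\le\|x\|$.

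Let $m=kp$, $M=\nu+m$ and $c=e^{2\eta/\sqrt p}$. Applying Lemma B.2 $k$ times gives

$$F_k^*\ge F_0^*+\frac m2-\frac m2\log(p\gamma^2)-\frac32\eta k\sqrt p.$$

We compare this with Lemma B.1(iv). Since $\frac32\eta k\sqrt p+\frac\eta2\le m\log c$,

$$m\log\frac m{c\gamma\sqrt p\,S_k}\le\nu\log\frac{9(\sqrt M+S_k)}{4\sqrt\nu}.$$

By the definition of $\delta_k$, we have $S_k\le\sqrt M/\delta_k$ and $\sqrt M+S_k\le2\sqrt M/\delta_k$. Substituting and rearranging,

$$M\log\delta_k\le m\log\frac\gamma{\sqrt k}+\frac m2\log\frac{c^2M}m+\frac\nu2\log\frac{81M}{4\nu}. \tag{B.3}$$

By concavity of the logarithm, the last two terms add up to at most $\frac M2\log(c^2+\frac{81}4)$. As $c^2\le e^{4/3}<4$, this is less than $M\log5$, which proves (2.5).

For fixed $\nu,p,\gamma$, use instead $m\log(M/m)\le\nu$ in (B.3). This gives $M\log\big(\delta_k\sqrt k/(c\gamma)\big)\le O(\log k)$, and the asymptotic claim follows. □

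## C Proof of the Lower Bound

Let $E=\{0\}\times\mathbb R^{n-\nu}$, and let $e\in K$ be the unit vector with first $\nu$ coordinates equal to $\nu^{-1/2}$. The vector $s$ of Lemma B.1 is orthogonal to $E$.

We construct a unit vector $x^*\in E$ and, for $i<k_0$, unit vectors $b_i$ with

$$\langle b_i,x_i\rangle=0,\qquad\langle b_i,x^*\rangle>\varepsilon, \tag{C.1}$$

where the answer at $x_i$ consists of $p$ copies of $b_i$. The successive domains are nonempty, since they contain $x^*+\alpha e$ for small $\alpha>0$.

This suffices to prove Theorem 2.2. Let $X^*$ be the intersection of $K$ with the cone generated by the closed ball of center $x^*$ and radius $\varepsilon$. It has nonempty interior. By (C.1), all the cuts are valid and no $x_i$ with $i<k_0$ lies in $X^*$. The queries lie on distinct rays, so the answers extend along those rays. For any other $x\in\operatorname{int}K\setminus X^*$, the line $\mathbb Rx$ misses $\operatorname{int}X^*$, and separation provides a central cut. This defines a homogeneous oracle.

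### First construction: $\varepsilon^2L\le1$

We use the classical resisting oracle with orthogonal answers [6]. Choose a unit vector $b_i\in E$ orthogonal to $x_i,b_0,\dots,b_{i-1}$, and set $x^*=k_0^{-1/2}\sum_ib_i$. Here $N\le\varepsilon^{-2}/\log2$, so $k_0<\varepsilon^{-2}$ and (C.1) holds.

For Remark 3.1, let $\sigma=\langle b_i,x_{i+1}\rangle$. Taking the inner product of (B.1) at $x_{i+1}$ with $b_i$ gives $\sigma\ge\frac{2p}{3\sigma}-\frac13$. We use the elementary implication

$$a>0,\quad a\ge\frac2{3a}-\frac13\quad\Longrightarrow\quad a\ge\frac23. \tag{C.2}$$

With $a=\sigma/\sqrt p$, it yields $\|x_{i+1}-x_i\|\ge\sigma\ge\frac23\sqrt p$.

### Second construction: $\varepsilon^2L>1$

The cuts now push the centers toward the face $E$ of $K$. Each cut has a large component in a fresh direction, which keeps its multiplier small. Many cuts are then needed to overcome the barrier.

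Fix a unit vector $x^*\in E$ and put $D=1/(2\varepsilon)$. At the query $x_i$, define

$$u_i=\langle x^*,x_i\rangle,\qquad v_i=\langle e,x_i\rangle>0,\qquad r_i=u_i/v_i.$$

As long as $|r_i|\le D$, choose a unit vector $y_i\in E$ orthogonal to $x^*,x_i,y_0,\dots,y_{i-1}$, and answer with

$$b_i=g_i/\|g_i\|,\qquad g_i=x^*-r_ie+Dy_i.$$

Then $\langle g_i,x_i\rangle=0$, $\langle g_i,x^*\rangle=1$ and $\|g_i\|\le\sqrt3D<1/\varepsilon$, so (C.1) holds.

It remains to show that $|r_i|\le D$ for all $i<k_0$. Suppose not, and let $T$ be the first index with $|r_T|>D$. Then $T<N/144\le L$.

**Lemma C.1** *For each $k\le T$ there are positive numbers $w_0,\dots,w_{k-1}$ such that*

$$u_k\ge\sum_{i<k}w_i-\frac13,\qquad\frac23\nu\le\frac43v_k^2+v_k\sum_{i<k}w_ir_i, \tag{C.3}$$

*and, whenever $r_i\le r_k$,*

$$w_i\le\frac{4p}{v_k(r_k-r_i)+D\sqrt p}. \tag{C.4}$$

**Proof:** Let $\sigma_i=\langle g_i,x_k\rangle>0$. Grouping equal cuts in (B.1) gives

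$$x_k+d=s+\sum_{i<k}w_ig_i,\qquad\tfrac23p\le w_i\sigma_i\le\tfrac43p. \tag{C.5}$$

The inner product of (C.5) with $x^*$ gives the first part of (C.3).

Since $\|d\|_{F''(x_k)}\le\frac13$, we have $|d^{(j)}|\le x_k^{(j)}/3$ for $j\le\nu$, so $\langle d,e\rangle\le v_k/3$. By (B.1) and the inequality between arithmetic and harmonic means,

$$\langle s,e\rangle\ge\frac2{3\sqrt\nu}\sum_{j=1}^\nu\frac1{x_k^{(j)}}\ge\frac{2\nu}{3v_k}.$$

The inner product of (C.5) with $v_ke$ now gives the second part of (C.3).

The inner product with $y_i$ gives $\langle y_i,x_k\rangle\ge Dw_i-\frac13$. Therefore

$$\sigma_i=v_k(r_k-r_i)+D\langle y_i,x_k\rangle\ge v_k(r_k-r_i)+\frac{2pD^2}{3\sigma_i}-\frac D3.$$

Let $r_i\le r_k$. Then (C.2), with $a=\sigma_i/(D\sqrt p)$, shows that $\frac32\sigma_i\ge D\sqrt p$. In particular $D/3\le\sigma_i/2$, so the last display also gives $\frac32\sigma_i\ge v_k(r_k-r_i)$. Adding these two bounds and using $w_i\le4p/(3\sigma_i)$ proves (C.4). □

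We first exclude $r_T<-D$. In that case $u_T<0$, and (C.3) gives $\sum_iw_i<\frac13$ and $|u_T|\le\frac13$. Hence $v_T<1/(3D)$. The second part of (C.3) then gives $\frac23\le\frac4{27D^2}+\frac19$, which is false. Thus $r_T>D$.

Let $\ell=\log(5/\varepsilon)\ge\log500$. In this range $\frac34\ell\ge\log(40\sqrt\ell)$, so

$$\log\frac D{4\sqrt\ell}=\ell-\log(40\sqrt\ell)\ge\frac\ell4. \tag{C.6}$$

For $k\le T$ we have $\nu+kp\le\nu+pL\le2\nu\ell$. Lemma B.1 therefore gives

$$\|x_k\|\le\sqrt{2\nu\ell}+\tfrac13\le R,\qquad R:=2\sqrt{\nu\ell}.$$

Put $A=R/(D\sqrt p)=4\varepsilon\sqrt L$.

Fix a level $r\in[4\sqrt\ell,D]$, and let $k\le T$ be the first index with $r_k>r$. Then $r_i\le r$ for all $i<k$, and $v_k=u_k/r_k\le R/r\le\sqrt\nu/2$. By (C.3) and (C.4),

$$\frac\nu3\le\sum_{i<k,\ r_i>0}r_iv_kw_i\le4p\sum_{i<T,\ 0<r_i\le r}\frac{r_i}{r-r_i+r/A}.$$

We integrate this inequality over $[4\sqrt\ell,D]$ with respect to $dr/r$. With the substitution $\theta=r_i/r$, the contribution of index $i$ to the integral of the last sum is at most

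$$\int_{r_i}^\infty\frac{r_i}{r-r_i+r/A}\,\frac{dr}r=\int_0^1\frac{d\theta}{1-\theta+1/A}=\log(1+A).$$

In view of (C.6), we obtain $\nu\ell/12\le4pT\log(1+A)$. Since $\varepsilon^2L>1$, we have $1+A\le1+4\varepsilon^2L\le(1+\varepsilon^2L)^3$. Hence

$$T\ge\frac L{48\log(1+A)}\ge\frac N{144},$$

which contradicts $T<N/144$. This completes the proof of Theorem 2.2. □
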